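# Exact learning dynamics of deep linear networks with arbitrary inputs and prior knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix Riccati solution of Braun, Dominé, Fitzgerald and Saxe shows how initial weights shape learning in a linear network. It and its extensions require two layers, whitened inputs and specially balanced weights, and they determine the weights only up to an unknown rotation. Here we give an exact series solution for the weights at any depth, for any data and from any initialisation. Its leading term is the Riccati solution. The other terms follow by explicit integration and vanish under the original assumptions. After an explicit reweighting, the series converges geometrically on every bounded time interval. It converges geometrically and uniformly over all of training whenever the network fits the task with a non-degenerate tangent kernel. For whitened inputs and balanced weights we obtain the rotation from a series whose factorial error bound is independent of the initial weights. Finally, we prove that with three hidden units the weights need not have any finite expression in exponentials, algebraic functions and integrals.

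## 1 Introduction

A network that has been trained before carries its history in its weights. Braun et al. [1] made the effect of this history explicit for two-layer linear networks. Their Theorem 3.1 gives the network function and the weight correlations at all times, without requiring the initial weights to be aligned with the task. It assumes whitened inputs, zero-balanced weights, full rank, and a non-singular overlap between the initialisation and the task. Its authors single out the first two assumptions as the ones to weaken, and neither holds for generic data or weights.

Here we remove all four assumptions and the restriction to two layers. The price is that the solution becomes a convergent series. We first show that perturbations of the Riccati solution can be integrated explicitly to every order. We then join a solvable problem to the given one through networks with a trainable skip connection. None of these intermediate networks can stall at a saddle, so the expansion can be continued to the given problem with one error bound for all times.

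### 1.1 Contributions

- We give a series solution for arbitrary depth, data and initialisation that contains the solution of [1], and prove geometric convergence uniformly in time when the task is fitted non-degenerately (Section 3).
- We determine the weights of balanced two-layer networks, with an explicit error bound that needs no rank or overlap condition (Section 4).
- We prove that a finite closed form for the weights is impossible in general (Section 5).
- We compute the leading effects of input correlations and imbalance (Section 6).

### 1.2 Related work

Task-aligned initialisations were solved in [2]. The Riccati approach is due to Fukumizu [3] and rests on the solution of Oja's flow [4]. It has been extended to imbalance proportional to the identity [5, 6], to weight decay [7] and to a high-dimensional limit [8]. Other special initialisations give reduced equations, exactly or approximately [9, 10, 11]. For anisotropic inputs, see [12] and the discussion there. For general data and weights there are convergence theorems [11, 13], which do not give the trajectory. Existing expansions of training include formal large-size series [14] and the neural tangent hierarchy for wide networks [15]. Theorem 3.1 below needs neither a size limit nor a small parameter.

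Our analytic tools are classical. Summation by conformal mapping goes back to Poincaré, Lindelöf and Sundman [16, 17], and expansion in an artificial deformation parameter is the idea of homotopy methods [18]. On bounded time intervals, our convergence statement is a standard consequence of these ideas. Lemma A.2 is a complex version of the lazy-training argument [19], and Lemma A.3 uses the usual Polyak–Łojasiewicz length bound (see [20]). Section 4 uses Kato's parallel transport [21] and a monotonicity akin to that of the Toda flow [22]. What we add is the explicit integration to all orders, the saddle-free path, and Theorems 4.1 and 5.1.

## 2 Preliminaries and setting

A network of depth $L\ge2$ computes $\hat y=Wx$, where $W=W_L\cdots W_1\in\mathbb R^{N_o\times N_i}$. Let $\Sigma^{xx}$ and $\Sigma^{yx}$ be the input and input-output correlations of the data. Write $W_{>l}=W_L\cdots W_{l+1}$ and $W_{<l}=W_{l-1}\cdots W_1$, with empty products equal to $I$. With time constant $\tau=1$, gradient flow on the mean squared error is

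$$\dot W_l=W_{>l}^TEW_{<l}^T,\qquad E=\Sigma^{yx}-W\Sigma^{xx}.\tag{1}$$

Two normalisations lose no generality. First, on $\ker\Sigma^{xx}$ the residual $E$ vanishes, so this part of $W_1$ is constant and affects no other weight. We restrict to the span of the inputs and take $\Sigma^{xx}\succ0$. Second, a hidden unit whose incoming and outgoing weights are zero stays so. Adding such units, we give all hidden layers a common width $N_h\ge\min(N_i,N_o)$.

We use the notation

$$Q=\begin{bmatrix}W_1^T\\W_L\end{bmatrix},\quad J=\begin{bmatrix}I_{N_i}&0\\0&-I_{N_o}\end{bmatrix},\quad \widehat A=\begin{bmatrix}0&A^T\\A&0\end{bmatrix},\quad \operatorname{sym}A=A+A^T.$$

The Euclidean norm is $\|\cdot\|$ and the operator norm is $\|\cdot\|_2$. Earlier solutions use the following assumptions.

**Assumption 2.1** *There are two layers and $\Sigma^{xx}=I$.*

**Assumption 2.2** *Initially $W_2^TW_2-W_1W_1^T=\lambda I$ for some $\lambda\in\mathbb R$.*

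**Assumption 2.3** *The matrices $W(0)$ and $\Sigma^{yx}$ have full rank. For their compact singular value decompositions $USV^T$ and $\tilde U\tilde S\tilde V^T$, the matrix $U^T\tilde U+V^T\tilde V$ is non-singular.*

Put $F=\widehat{\Sigma^{yx}}-\frac\lambda2J$ and $\Gamma(t)=\int_0^te^{2Fs}ds$. Under Assumptions 2.1 and 2.2 [3, 5, 6, 8],

$$QQ^T(t)=e^{Ft}Q(0)\left[I+Q(0)^T\Gamma(t)Q(0)\right]^{-1}Q(0)^Te^{Ft}.\tag{2}$$

A *reference problem* is one that satisfies all three assumptions with $\lambda=0$. This is the class treated in [1]. Theorem 3.1 there expresses (2) through decaying exponentials. Theorem 3.2 there gives the limits $W\to\Sigma^{yx}$, $W_1^TW_1\to\tilde V\tilde S\tilde V^T$ and $W_2W_2^T\to\tilde U\tilde S\tilde U^T$.

We call a problem *regular* if its weights converge to a point at which $E=0$ and the tangent kernel

$$\Theta(A)=\sum_{l=1}^LW_{>l}W_{>l}^T\,A\,W_{<l}^TW_{<l}$$

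is positive definite. For a full-rank task the second condition follows from the first, because $W_{>1}$ then has full row rank or $W_{<L}$ has full column rank. Regular problems therefore include:

- every reference problem (Lemma A.3);
- every run, at any depth, that converges to an exact fit $E=0$ of a full-rank task;
- almost every initialisation of a two-layer network without a bottleneck on a full-rank task, since two-layer gradient flow converges to a global minimum from almost every point [13];
- every two-layer problem with $Q(0)Q(0)^T\succ0$, since the weights then converge to an exact fit with $QQ^T\succ0$ [11].

## 3 Exact learning dynamics with arbitrary prior knowledge

Fix any problem. Choose any reference problem with the same $N_i,N_h,N_o$, and mark its quantities with a bar. Its weights $\bar Q(t)$ are given in Section 4. Measure the distance between the two problems by

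$$\delta^2=\|\Sigma^{xx}-I\|^2+\|\Sigma^{yx}-\bar\Sigma^{yx}\|^2+\|Q(0)-\bar Q(0)\|^2+(L-2).$$

Regard the reference as a depth-$L$ network whose inner layers equal $I$. Interpolate the data and the initial weights linearly in $\theta$, from the reference at $\theta=0$ to the given problem at $\theta=1$. Add a skip connection $K$ with $K(0)=0$, and train by

$$\dot W_l=\eta_lW_{>l}^TEW_{<l}^T,\qquad \dot K=\eta_0E,\qquad E=\Sigma^{yx}_\theta-(W+K)\Sigma^{xx}_\theta.\tag{3}$$

The learning rates are $\eta_1=\eta_L=1$, $\eta_l=\theta$ for the inner layers, and $\eta_0=\delta^2\theta(1-\theta)$. At $\theta=0$ this is the reference flow, and at $\theta=1$ it is (1).

Collect the weights in $w=(W_1,\dots,W_L,K)$ and expand $w(t,\theta)=\sum_k\theta^kw_k(t)$. With $F$ and $\Gamma$ taken from the reference, define

$$\begin{aligned}
\Phi(t)&=e^{Ft}\left[I+\bar Q(0)\bar Q(0)^T\Gamma(t)\right]^{-1},\\
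\Psi(t)&=e^{Ft}-\tfrac12\bar Q(t)\int_0^t\bar Q(s)^Te^{Fs}ds,\\
G(t)&=\Psi(t)\Big[I+\tfrac12\int_0^t\Psi^{-1}J\bar Q\,ds\;\bar Q(0)^TJ\Big].
\end{aligned}\tag{4}$$

The terms $w_k$ for $k\ge1$ are computed in order. The equations for $K$ and the inner layers carry a factor $\theta$, so their $k$-th coefficients are integrals of terms already known. It remains to find the coefficient $Q_k$ of $Q$. Let $f_k$ be the coefficient of $\theta^k$ on the right side of the equation for $\dot Q$, computed with $Q_k$ set to zero. It is a polynomial in known terms. Then

$$\begin{aligned}
\Delta_k(t)&=\operatorname{sym}\big(Q_k(0)^TJ\bar Q(0)\big)+\int_0^t\operatorname{sym}(f_k^TJ\bar Q)\,ds,\\
Z_k(t)&=\Phi\Big[\operatorname{sym}\big(Q_k(0)\bar Q(0)^T\big)+\int_0^t\Phi^{-1}\operatorname{sym}\big(f_k\bar Q^T+\tfrac12J\bar Q\Delta_k\bar Q^T\big)\Phi^{-T}ds\Big]\Phi^T,\\
Q_k(t)&=G\Big[Q_k(0)+\int_0^tG^{-1}\big(f_k-\tfrac12(Z_k-JZ_kJ)\bar Q\big)ds\Big],
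\end{aligned}\tag{5}$$

where $Q_1(0)=Q(0)-\bar Q(0)$ and $Q_k(0)=0$ for $k\ge2$.

Finally, for $a>0$ define the numbers

$$c_{m,k}(a)=\frac{k!}{a^k}\sum_{j=k}^m\begin{bmatrix}j\\k\end{bmatrix}\frac{(1-e^{-a})^j}{j!},$$

where the brackets are unsigned Stirling numbers of the first kind. These numbers do not depend on the problem.

**Theorem 3.1** *Take any depth, widths, data and initial weights, and any reference problem. Let $w(t)$ solve (1), with $K=0$.*

1. *If the problem is regular, there are constants $a_0$ and $C$ such that, for all $a\ge a_0$ and $m\ge0$,*
$$\sup_{t\ge0}\Big\|w(t)-\sum_{k=0}^mc_{m,k}(a)\,w_k(t)\Big\|\le Ce^{a}\exp\left(-\tfrac12e^{-a}m\right).\tag{6}$$
2. *With no assumption at all, (6) holds on every interval $[0,T]$, with constants depending on $T$.*
3. *For $L=2$ there are $\rho,C'>0$, depending only on the reference, such that $\delta<\rho$ implies $w=\sum_kw_k$ and $\sup_t\|w_k\|\le C'(\delta/\rho)^k$. If the problem is its own reference, then $w_k=0$ for all $k\ge1$.*
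4. *If $\bar W(0)=\bar\Sigma^{yx}$ and all singular values of this matrix equal one, then every $w_k$ is a polynomial in $t$ and $e^{-t}$.*

The proof is in Appendix A.

Under the assumptions of [1], part 3 reduces the series to its first term, whose Gram matrix is their solution. Part 4 shows that the terms can always be chosen elementary. The bound (6) extends to $t=\infty$, so it also determines the learned representation.

One does not need to know $a_0$. The choice $a=\log\log m$ gives a formula with no free parameter, and its error is at most $C\log m\cdot e^{-m/(2\log m)}$ for large $m$.

The role of the skip connection is visible with scalar weights. The straight path from $W_1=W_2=1$ to $W_1=W_2=-1$ crosses the saddle at the origin. Without $K$, the final weights would jump there, and they could not be continued analytically along the path.

## 4 Dynamics of the weights

Equation (2) fixes $Q(t)$ only up to a time-dependent rotation of the hidden layer. This rotation is recovered from simulations in [1, Appendix C.4] and left undetermined in [6]. The recursion (5) depends on it, so we now compute it. Define

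$$\Lambda(t)=\Big(\int_0^te^{-2Fs}ds\Big)^{-1/2},\qquad X(t)=\begin{bmatrix}\Gamma(t)^{1/2}Q(0)\\I_{N_h}\end{bmatrix},\qquad\Pi=X(X^TX)^{-1}X^T,$$

and set $Y_0=X(0)$ and $Y_{k+1}(t)=\int_0^t\dot\Pi\,Y_k\,ds$.

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, for any widths and all $t>0$,*

$$Q(t)=\begin{bmatrix}\Lambda(t)&0\end{bmatrix}\sum_{k=0}^\infty Y_k(t).\tag{7}$$

*Moreover,*

$$\int_0^\infty\|\dot\Pi\|_2\,dt\le\ell:=\frac\pi2N_h(N_i+N_o),\tag{8}$$

*and the first $m$ terms of (7) have an error in operator norm of at most $\sqrt{2\|F\|_2+1/t}\;\ell^m/m!$.*

The proof is in Appendix B.

The length in (8) is at most $\pi/2$ per synaptic weight, whatever the task and the initial state. The error bound therefore holds for arbitrarily small or large initial weights, for bottlenecks and for rank-deficient tasks. It also holds for reversal learning, where Assumption 2.3 fails.

## 5 Limits of closed-form solutions

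A function is *Liouvillian* if it can be built from rational functions by finitely many algebraic operations, exponentials and integrals. The entries of (2) are Liouvillian.

**Theorem 5.1** *There is a reference problem with $N_i=N_h=N_o=3$ whose weights are not all Liouvillian functions of time.*

The proof is in Appendix C.

Without whitening, the same obstruction reaches the network function. Add three input coordinates that vanish on the training set, and connect them to the hidden layer by the identity matrix. The enlarged network satisfies Assumption 2.2 with $\lambda=-1$. Its function on the new inputs is the matrix $W_2(t)$ of Appendix C, which is not Liouvillian. Thus no finite formula of the type (2) covers all inputs.

## 6 Applications

**Correlated inputs** Keep the task and initial weights of a reference problem, and let $\Sigma^{xx}=I+A$. Apply Lemmas A.1 and A.2 with $\eta_0=0$. The first-order forcing is $f=-\widehat{\bar WA}\,\bar Q$, for which $\Delta=0$. Uniformly over all of training,

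$$QQ^T=\bar Q\bar Q^T-\Phi\Big[\int_0^t\Phi^{-1}\operatorname{sym}\big(\widehat{\bar WA}\,\bar Q\bar Q^T\big)\Phi^{-T}ds\Big]\Phi^T+O(\|A\|^2).$$

The integrand involves only the closed form (2) and $\Phi$.

**Memory of the initialisation** For two layers, $D=W_1W_1^T-W_2^TW_2$ is conserved, and $(W_1^TW_1)^2=W^TW+W_1^TDW_1$. Near a reference we have $D=O(\delta)$. Writing $W_*=\Sigma^{yx}(\Sigma^{xx})^{-1}$, Theorem 3.1(3) and Lemma A.2 give

$$(W_1^TW_1)^2(\infty)=W_*^TW_*+\bar W_1(\infty)^TD\,\bar W_1(\infty)+O(\delta^2).$$

The first term gives the task-specific representation found in [1]. The second is the trace left by prior knowledge, and the rotation of Theorem 4.1 decides which input features carry it.

## 7 Discussion

The Riccati solution is the first term of an exact expansion for linear networks of any depth, with any data and initial weights. Three limitations remain. The solution is an infinite series, although Theorem 5.1 rules out the usual finite alternatives. We do not estimate the constants in (6), and convergence may be very slow far from the reference, so we claim no advantage over numerical integration. Finally, for problems that are not regular, such as bottlenecks that prevent an exact fit, Theorem 3.1 covers only bounded time intervals.

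## A Appendix: Exact learning dynamics with arbitrary prior knowledge

### A.1 Integration of the perturbation equations

In this subsection we drop the bars on reference quantities. Write $M=QQ^T$ and $\{A,B\}=AB+BA$. The reference flow is

$$\dot Q=\widehat EQ,\qquad\widehat E=F-\tfrac12(M-JMJ),\qquad Q^TJQ=0.$$

Every matrix of the form $\widehat A$ anticommutes with $J$.

**Lemma A.1** *The solution of*

$$\dot Y=\widehat EY-\tfrac12(Z-JZJ)Q+f,\qquad Z=\operatorname{sym}(YQ^T),\tag{9}$$

*is given by (5), with $(Y,Z,f)$ in place of $(Q_k,Z_k,f_k)$.*

*Proof.* Equation (2) can be written $M=e^{Ft}(I+M(0)\Gamma)^{-1}M(0)e^{Ft}$. Also $\dot Q=(F-\frac12M)Q$. Differentiating (4) therefore gives

$$\dot\Phi=(F-M)\Phi,\qquad\dot\Psi=(F-\tfrac12M)\Psi,\qquad\Phi(0)=\Psi(0)=I.$$

In particular, both matrices are invertible.

Let $\tilde G$ solve $\dot{\tilde G}=\widehat E\tilde G$ with $\tilde G(0)=I$. By anticommutation, $Q^TJ\tilde G$ is constant and equals $Q(0)^TJ$. Hence

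$$\dot{\tilde G}=(F-\tfrac12M)\tilde G+\tfrac12JQ\,Q(0)^TJ,$$

and variation of constants shows that $\tilde G=G$.

Put $\Delta=\operatorname{sym}(Y^TJQ)$. Both $\widehat E$ and $Z-JZJ$ are symmetric and anticommute with $J$, so $\dot\Delta=\operatorname{sym}(f^TJQ)$. This gives the first line of (5). Next,

$$\begin{aligned}\dot Z&=\{\widehat E,Z\}-\tfrac12\{Z-JZJ,M\}+\operatorname{sym}(fQ^T)\\&=\{F-M,Z\}+\tfrac12\{J,MJZ+ZJM\}+\operatorname{sym}(fQ^T).\end{aligned}$$

Since $Q^TJQ=0$, we have $MJZ+ZJM=Q\Delta Q^T$. Variation of constants with $\Phi$ gives the second line of (5). Once $Z$ is known, variation of constants in (9) with $G$ gives the third. □

The coefficient of $\theta^k$ in the equation for $Q$ in (3) is (9) with $Y=Q_k$ and $f=f_k$. Thus the recursion of Section 3 produces the Taylor coefficients of $w(t,\theta)$.

### A.2 Analytic dependence for all times

Let $p$ collect the data, the initial weights and the learning rates in (3). We allow complex $p$, keeping ordinary transposes so that the equations remain polynomial. The residual obeys

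$$\dot E=-\Theta(E)\Sigma^{xx},\qquad\Theta(A)=\eta_0A+\sum_l\eta_lW_{>l}W_{>l}^TAW_{<l}^TW_{<l}.$$

For real $p$ with $\Sigma^{xx}\succ0$, define regularity as in Section 2, using this $\Theta$.

**Lemma A.2** *If $p_0$ is regular, then for $p$ in a complex neighbourhood of $p_0$ the solution exists for all $t\ge0$, is holomorphic in $p$, and is bounded uniformly in $(t,p)$. Moreover, $E\to0$ and $w$ converges.*

*Proof.* Let $w_\infty$ be the limit and $\Sigma_0$ the input correlation at $p_0$. Use the Hermitian product $\langle A,B\rangle=\operatorname{tr}(A\Sigma_0^{-1}B^*)$, with norm $|\cdot|$. At $(w_\infty,p_0)$ the operator $\Theta$ is real, symmetric and positive definite. So for some $\nu>0$ and all complex $A$,

$$\langle\Theta(A)\Sigma_0,A\rangle=\operatorname{tr}(\Theta(A)A^*)\ge2\nu|A|^2.$$

By continuity there are $r,c>0$ such that, whenever $\|w-w_\infty\|\le2r$ and $\|p-p_0\|\le r$,

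$$\tfrac{d}{dt}|E|^2\le-2\nu|E|^2,\qquad\|\dot w\|\le c|E|.$$

Choose $T$ so that, at $p_0$, both $\|w(T)-w_\infty\|<r$ and $c|E(T)|/\nu<r$. For $p$ in a small complex ball around $p_0$, the solution is holomorphic and bounded on $[0,T]$, and these strict inequalities persist.

After time $T$, as long as $\|w-w_\infty\|\le2r$, we have $|E(t)|\le|E(T)|e^{-\nu(t-T)}$. It follows that $\|w(t)-w(T)\|\le c|E(T)|/\nu<r$. The solution therefore never reaches the boundary of that region, and all claims follow. □

### A.3 The path avoids saddles

**Lemma A.3** *System (3) is regular for every $\theta\in[0,1)$.*

*Proof.* At $\theta=0$ we have $\Theta(A)=W_LW_L^TA+AW_1^TW_1$. By the limits quoted in Section 2, this tends to a positive definite operator, because one of $\tilde U,\tilde V$ is square. Hence $E$ decays exponentially. The weights are bounded, so they converge. If $\delta=0$, the system does not depend on $\theta$ and we are done.

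Now let $\delta>0$ and $0<\theta<1$. All learning rates are positive, and $\sigma=\lambda_{\min}(\Sigma^{xx}_\theta)>0$. System (3) is $\dot w=-\eta\nabla\mathcal L$, where $\eta$ is the diagonal matrix of learning rates and $\mathcal L=\frac12\operatorname{tr}(E(\Sigma_\theta^{xx})^{-1}E^T)$. Put $g=\|\eta^{1/2}\nabla\mathcal L\|$. The skip connection alone gives

$$-\dot{\mathcal L}=g^2\ge\eta_0\|E\|^2\ge2\eta_0\sigma\mathcal L.$$

While $\mathcal L>0$, it follows that

$$-\tfrac d{dt}\sqrt{\mathcal L}\ge\sqrt{\eta_0\sigma/2}\;g,\qquad\|\dot w\|\le\|\eta\|_2^{1/2}g.$$

If $\mathcal L=0$, the flow is at rest. In either case the trajectory has finite length, so it exists for all times and converges. At its limit $E=0$ and $\Theta\succeq\eta_0I$. □

### A.4 Proof of Theorem 3.1

*Part 1.* By Lemma A.3 and the hypothesis, every $\theta\in[0,1]$ is regular. Lemma A.2 and compactness give $\varepsilon,C_0>0$ such that, for every $t\ge0$, the function $w(t,\cdot)$ is holomorphic and bounded by $C_0$ within distance $\varepsilon$ of $[0,1]$.

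Let $a\ge a_0=2/\varepsilon$ and $x=e^{-a}$, and set

$$\varphi(\zeta)=-\frac1a\log\big(1-(1-x)\zeta\big),\qquad R=\frac{1-x/2}{1-x}.$$

Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|\zeta|\le R$, the argument of the logarithm has real part at least $x/2$ and modulus at most $2$. Hence

$$-\frac{\log2}a\le\operatorname{Re}\varphi\le1+\frac{\log2}a,\qquad|\operatorname{Im}\varphi|\le\frac\pi{2a}.$$

The distance from $\varphi(\zeta)$ to $[0,1]$ is thus less than $2/a\le\varepsilon$. By Cauchy's estimate,

$$w(t,\varphi(\zeta))=\sum_ju_j(t)\zeta^j,\qquad\|u_j(t)\|\le C_0R^{-j}\le C_0(1-x/2)^j.$$

At $\zeta=1$, the tail beyond $j=m$ is at most $2C_0x^{-1}e^{-mx/2}$. The generating function of the Stirling numbers shows that $c_{m,k}(a)$ is the sum of the coefficients of $\varphi^k$ up to degree $m$. Therefore $\sum_{j\le m}u_j=\sum_{k\le m}c_{m,k}(a)w_k$, which proves (6).

*Part 2.* At $\theta=1$ the trajectory has length at most $\sqrt{T\mathcal L(0)}$ on $[0,T]$, so it exists there. For $\theta\in[0,1)$ existence follows from Lemma A.3. Analytic dependence on parameters over $[0,T]$ supplies $\varepsilon$ and $C_0$, and the argument of part 1 applies.

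*Part 3.* If $\delta=0$, nothing depends on $\theta$. Otherwise, take a closed ball of radius $r$ around the reference on which Lemma A.2 holds, with bound $C'$. Choose $\rho>0$ with $\rho+2\rho^2\le r$. For $\delta<\rho$ and $|\theta|\le\rho/\delta$, the data and initial weights move by at most $\rho$, and $|\eta_0|\le2\rho^2$. Cauchy's estimate on this disc, which contains $\theta=1$, gives the claim.

*Part 4.* Here $\bar E=0$, so $\bar Q$ is constant and $G=I$. Also $\bar Q\bar Q^T=F+F^2$, where $F^2$ is an orthogonal projection. Thus $\Phi=I-F^2+e^{-t}F^2$. The ring $\mathbb R[t,e^t,e^{-t}]$ is closed under integration, so it contains all entries of $w_k$. By Lemma A.2 at $\theta=0$ and Cauchy's estimate, $w_k$ is bounded on $[0,\infty)$. Hence no positive power of $e^t$ occurs. □

## B Appendix: Dynamics of the weights

### B.1 Reduction to parallel transport

The matrix $Q^TJQ=-\lambda I$ is conserved, so (1) becomes $\dot Q=FQ-\frac12QQ^TQ$. Let

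$$N=X^TX=I+Q(0)^T\Gamma Q(0),\qquad\dot H=-\tfrac12N^{-1}\dot NH,\qquad H(0)=I.$$

The derivative of $H^TNH$ vanishes, so $H^TNH=I$ and $HH^T=N^{-1}$. Substitution now shows that $Q=e^{Ft}Q(0)H$ solves the flow.

Put $Y=XH$. Then $Y^TY=I$ and $\Pi=YY^T$. Since $\Lambda=e^{Ft}\Gamma^{-1/2}$, we also have $Q=[\Lambda\;\;0]\,Y$.

For $t>0$ we have $\dot X=\mathcal AX$, where $\mathcal A=\operatorname{diag}(\frac12\Lambda^2,0)$, and $X^T\dot X=\frac12\dot N$. It follows that

$$\dot Y=(I-\Pi)\mathcal AY.$$

In particular $Y^T\dot Y=0$, which gives $\dot Y=\dot\Pi Y$ and $\|\dot\Pi\|_2=\|\dot Y\|_2$.

### B.2 The length bound

Let $n=N_i+N_o$, and order an orthonormal eigenbasis of $F$ by decreasing eigenvalue. Let $P_j$ project onto its first $j$ vectors, extended by zero to $\mathbb R^{n+N_h}$. The function $f\mapsto(\int_0^te^{-2fs}ds)^{-1}$ is positive and increasing. Hence

$$\mathcal A(t)=\sum_{j=1}^nb_j(t)P_j,\qquad b_j(t)\ge0.$$

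Fix $j$ and put $C_j=Y^TP_jY$. This symmetric matrix is analytic on $(0,\infty)$. By Rellich's theorem [21], its $N_h$ eigenvalues and an orthonormal eigenbasis can be chosen analytic.

Let $\mu\in[0,1]$ be one of these eigenvalues, with unit eigenvector $v$. Write $\gamma_k=v^TC_kv\in[0,1]$, so that $\gamma_j=\mu$. Since $P_jP_k=P_{\min(j,k)}$,

$$\dot\mu=2v^TY^TP_j(I-YY^T)\mathcal AYv=2\sum_{k\le j}b_k\gamma_k(1-\mu)+2\sum_{k>j}b_k\mu(1-\gamma_k).$$

Every term is non-negative, so $\dot\mu\ge2b_j\mu(1-\mu)$. Being monotone and analytic, $\mu$ is identically $0$, identically $1$, or always strictly between the two. In the last case

$$\frac d{dt}\arcsin\sqrt\mu\ge b_j\sqrt{\mu(1-\mu)}.$$

In all cases $\int_0^\infty b_j\sqrt{\mu(1-\mu)}\,dt\le\pi/2$.

The matrix $(I-\Pi)P_jY$ has Gram matrix $C_j-C_j^2$, so its singular values are the numbers $\sqrt{\mu(1-\mu)}$. Therefore

$$\|\dot\Pi\|_2\le\sum_{j=1}^nb_j\sum_{\mu}\sqrt{\mu(1-\mu)},$$

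where the inner sum runs over the eigenvalues of $C_j$. Integrating these $nN_h$ terms proves (8).

### B.3 Proof of Theorem 4.1

The matrix $Y$ is continuous at $0$ and $\dot\Pi$ is integrable, so $Y(t)=Y_0+\int_0^t\dot\Pi Y\,ds$. Iterating $m$ times gives

$$Y(t)-\sum_{k<m}Y_k(t)=\int_{t>t_1>\dots>t_m>0}\dot\Pi(t_1)\cdots\dot\Pi(t_m)Y(t_m)\,dt_m\cdots dt_1.$$

Since $\|Y\|_2=1$, the right side has norm at most $\ell^m/m!$. Finally, the inequality $x/(1-e^{-x})\le1+|x|$ gives $\|\Lambda(t)\|_2^2\le2\|F\|_2+1/t$. □

## C Appendix: Proof of Theorem 5.1

We use three standard facts about a linear differential system over $\mathbb C(z)$ [23]. Its monodromy matrices belong to its differential Galois group. If it has a Liouvillian fundamental matrix, the identity component of that group is solvable. This component has finite index, and when solvable it is triangularisable by the Lie–Kolchin theorem.

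**The example** Let $\Sigma^{yx}=S=\operatorname{diag}(1,\frac12,\frac12)$ and $W_2(0)=W_1(0)^T=A_0$, with $A_0$ invertible. Since $W(0)\succ0$, we can take $U=V$ and $\tilde U=\tilde V=I$, so this is a reference problem. The solution has $W_2=W_1^T=A$, where $\dot A=(S-AA^T)A$. By (2),

$$AA^T=e^{St}S^{1/2}N^{-1}S^{1/2}e^{St},\qquad N=e^{2St}-I+S^{1/2}(A_0A_0^T)^{-1}S^{1/2}.$$

In the variable $z=e^t$, the matrix $H=S^{-1/2}e^{-St}A$ is therefore a fundamental solution of

$$H'=-\tfrac12N^{-1}N'H.\tag{10}$$

The constant term of $N$ can be any symmetric matrix greater than $-I$. For small real $\epsilon$ we may thus arrange that

$$N=\mathcal D+\epsilon\,\mathcal C,\qquad\mathcal D=\operatorname{diag}(z^2-\tfrac14,\,z+1,\,z+2),\qquad\mathcal C=\operatorname{sym}\big(e_1(e_2+e_3)^T\big).$$

Write $d_1,d_2,d_3$ for the diagonal entries of $\mathcal D$.

**Monodromy** Fix two loops based at $z=1$. The first encircles $[-\frac12,\frac12]$ once and no other zero of $\det\mathcal D$. The second encircles only $-2$. Let $T(\epsilon)$ and $R(\epsilon)$ be their monodromy matrices for the solution of (10) normalised by $H(1)=\mathcal D(1)^{-1/2}$. Both are holomorphic on a disc around $\epsilon=0$.

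At $\epsilon=0$ this solution is $\mathcal D^{-1/2}$, so $T(0)=I$ and $R(0)=\operatorname{diag}(1,1,-1)$. Variation of constants gives $T=I+\epsilon\Omega+O(\epsilon^2)$, where

$$\Omega=\tfrac12\oint\mathcal D^{-1/2}\,\mathcal C\,\mathcal D^{-3/2}\mathcal D'\,dz.$$

Only the entries $(1,j)$ and $(j,1)$ with $j=2,3$ can be non-zero, and

$$\Omega_{1j}+\Omega_{j1}=-\oint\big((d_1d_j)^{-1/2}\big)'dz=0.$$

Collapsing the loop onto the interval gives $\Omega_{1j}=\pm iv_j$, with a common sign, where

$$v_j=\int_{-1/2}^{1/2}\big(\tfrac14-x^2\big)^{-1/2}d_j(x)^{-3/2}dx>0.$$

Thus $\Omega=\pm i(e_1v^T-ve_1^T)$ with $v=(0,v_2,v_3)^T$.

The conjugate $\tilde T=RTR^{-1}$ equals $I+\epsilon\tilde\Omega+O(\epsilon^2)$, where $\tilde\Omega$ has $\tilde v=(0,v_2,-v_3)^T$ in place of $v$. The commutator $[\Omega,\tilde\Omega]=v\tilde v^T-\tilde vv^T$ is real, skew-symmetric and non-zero. Its square therefore has non-zero trace.

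**Conclusion** For every integer $m\ge1$, the holomorphic function

$$h_m(\epsilon)=\operatorname{tr}\big[(T^m\tilde T^mT^{-m}\tilde T^{-m}-I)^2\big]=m^4\epsilon^4\operatorname{tr}\big([\Omega,\tilde\Omega]^2\big)+O(\epsilon^5)$$

is not identically zero. Together these functions have only countably many zeros, so we can choose a small real $\epsilon$ at which none of them vanishes.

Suppose $A$ were Liouvillian in $t$. Then $H$ would be Liouvillian in $z$. For some $m$, both $T^m$ and $\tilde T^m$ would lie in the identity component of the Galois group, and so would be simultaneously triangularisable. Their group commutator would be unipotent, forcing $h_m(\epsilon)=0$. This is a contradiction. □
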